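# One Swap Suffices: A Short Proof of Fully Oblivious Differential Privacy in the Augmented Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

FODP (Fully Oblivious Differential Privacy) protects users against an adversary who sees the memory accesses and control flow of an algorithm along with its output. Murakami, Sei, and Eriguchi introduced this notion. Their main privacy theorem states that the algorithm FOLNF\*, run with a joint asymmetric geometric distribution, provides DP, FODP, and robustness against collusion with users. Their proof computes output probabilities in six regions and imports two results from earlier work.

We give a short, self-contained proof with the same parameters. It bounds the effect of swapping one padding entry for one dummy value, and it accounts for random sampling only afterwards. We also show that the DP guarantee must be read as a guarantee for the output after the padding is removed.

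## 1 Introduction

DP (Differential Privacy) [3] limits what a published statistic reveals about one person. In the augmented shuffle model, a shuffler achieves DP by sampling the users' values, adding dummy values, and permuting the result [2]. If the shuffler runs on a trusted processor, its memory accesses and control flow may reveal the number of dummies, which defeats their purpose.

Murakami et al. [1] formalize protection against this leakage as FODP. Their algorithm FOLNF\* hides the number of dummies for each item by adding a random number of padding entries $\bot$, called *bots*. Its privacy theorem has two parts. The first reduces privacy to a mechanism with a one-bit input [1, Theorem 5]. The second analyzes this mechanism for a pair of asymmetric geometric distributions [1, Theorem 6].

**Source of the Difficulty.** The one-bit mechanism outputs two counts that share a sampling coin, so the counts cannot be analyzed separately. The proof in [1] computes their joint distribution, whose formula changes at the mode and at the boundary of each count. This raises a question: *can the theorem be proved without computing that distribution?*

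### 1.1 Our Approaches

We postpone the sampling coin. A user who is not sampled contributes a bot, and a user who is sampled contributes her item. Sampling her therefore has the same effect as swapping one bot for one dummy of her item.

Before the coin is taken into account, the numbers of dummies and bots are independent. The cost of a swap is thus a product of two one-step costs. Averaging over the coin turns the two resulting products directly into the required privacy factors.

**Our Contributions.**

- We prove both parts of the theorem with their original parameters, including the reduction for arbitrary count distributions. No lemma or theorem of [1, 2] is used.
- We settle one point in the statement. The DP guarantee holds once the bots are deleted, but it can fail if they are published (Section 4.4).

Appendix A contains the complete proofs.

**Technical Novelty.** The tools are standard (Section 2). What is new is the way they apply here. One pair of inequalities, valid on both sides of both modes, replaces the case analysis of [1]. The one-count result of [2] then follows as a limit, and a single simulation gives DP, FODP, and robustness together.

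## 2 Related Work

**Augmented Shuffle Model.** The asymmetric geometric distribution comes from [2]. FOLNF\*, the joint distribution, and the joint one-bit mechanism come from [1], which contains the only earlier proof of the theorem known to us. We keep two ideas from these papers: only two histogram bins matter, and the traces reveal only the sizes of the allocated blocks. We reprove both.

**Proof Techniques for DP.** Comparing executions by shifting their noise is known as randomness alignment [5] and is closely related to approximate coupling [6]. Case et al. [7] analyze non-negative padding noise by charging its boundary mass to $\delta$. Our averaging over the coin is the usual argument for amplification by sampling [8, 9].

The closest argument in outline is that of Feldman et al. [10], who use dummies to hide batch sizes in private gradient descent. They also compare product distributions involving a shifted count first and apply sampling second. Their mechanism has one dummy count per batch, whereas FOLNF\* has two counts that move in opposite directions.

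## 3 Preliminaries

### 3.1 Basic Notations

Write $[n]=\{1,\dots,n\}$. A database $\mathbf x=(x_1,\dots,x_n)\in[d]^n$ lists the items held by $n$ users. Two databases are *neighbors* if they differ in one entry. We identify a discrete distribution with its mass function, and we set $0^0=1$.

### 3.2 DP (Differential Privacy)

A randomized algorithm $\mathcal A$ provides $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(\mathbf x)\in O]\le e^{\varepsilon}\Pr[\mathcal A(\mathbf x')\in O]+\delta$$
for all neighbors $\mathbf x,\mathbf x'$ and all events $O$. For a one-bit input, the neighbors are $0$ and $1$.

The only general fact we need is basic composition followed by post-processing [3]. We include its standard proof for completeness.

**Lemma 1.** *Let $P_0,P_1$ be discrete distributions with $P_s(S)\le e^{\varepsilon/2}P_{1-s}(S)+\delta/2$ for all sets $S$ and both $s\in\{0,1\}$. Let $Y\sim P_1\times P_0$ and $Y'\sim P_0\times P_1$. Then, for every randomized map $G$ and event $O$,*
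$$\Pr[G(Y)\in O]\le e^{\varepsilon}\Pr[G(Y')\in O]+\delta .$$

### 3.3 FOLNF\*

**Algorithm [1].** The parameters are a sampling probability $\beta\in[0,1]$ and distributions $\mathcal D,\mathcal D'$ on $\mathbb Z_{\ge0}$. All draws below are independent.

1. For each user $i$, draw $\alpha_i\sim\mathrm{Ber}(\beta)$. Fill cell $i$ with $x_i$ if $\alpha_i=1$, and with $\bot$ otherwise.
2. For each item $j$, draw $z_j\sim\mathcal D$ and $\omega_j\sim\mathcal D'$, and allocate a block of $\kappa_j=z_j+\omega_j$ cells. For $k=1,\dots,\kappa_j$, fill its $k$-th cell with $j$ if $k\le z_j$, and with $\bot$ otherwise.
3. Shuffle all $n+\sum_j\kappa_j$ cells uniformly and output them.

**Fully Oblivious Primitives.** We use the model of [1, 4]. Arithmetic, comparisons, random draws, the conditional writes above, and shuffling are *fully oblivious*. This means that the memory and instruction traces of a call can be simulated from the addresses and sizes of its operands, independently of the values it reads and produces. As in [1], the draws are treated as exact.

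### 3.4 FODP and Robustness

The *internal view* consists of the output and both traces. The *external view* is the output with the bots deleted, from which the published frequency estimate is computed.

FOLNF\* provides $(\varepsilon,\delta)$-**FODP** if its internal view is $(\varepsilon,\delta)$-DP. It provides $(\varepsilon,\delta)$-**DP** if its external view is (see Section 4.4).

It is **robust against collusion with users** if, for every $\Omega\subset[n]$, both guarantees keep their parameters when the views also contain $(x_h)_{h\in\Omega}$ and the neighbors differ at an index outside $\Omega$.

## 4 Privacy of FOLNF\*

We first state the reduction (Section 4.1) and the guarantee for geometric counts (Section 4.2). We then compare the two proofs (Section 4.3) and discuss the role of the bots (Section 4.4).

### 4.1 Reduction to a Binary Input

**Definition 1 (Binary input mechanisms [1, 2]).** Let $\alpha\sim\mathrm{Ber}(\beta)$, $z\sim\mathcal D$, and $\omega\sim\mathcal D'$ be independent. For $s\in\{0,1\}$, define
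$$\mathcal M(s)=z+\alpha s,\qquad \mathcal M^*(s)=(z+\alpha s,\ \omega-\alpha s).$$

**Theorem 1** ([1, Theorem 5]). *Suppose that $\mathcal M$ provides $(\varepsilon/2,\delta/2)$-DP and $\mathcal M^*$ provides $(\varepsilon^*/2,\delta^*/2)$-DP. Then FOLNF\* provides $(\varepsilon,\delta)$-DP and $(\varepsilon^*,\delta^*)$-FODP, and it is robust against collusion with users.*

### 4.2 Joint Asymmetric Geometric Distribution

For $\nu\in\mathbb Z_{\ge0}$, $q_l\in[0,1]$, and $q_r\in[0,1)$, the distribution $\mathsf{AGeo}(\nu,q_l,q_r)$ gives mass $q_l^{\nu-k}/\eta$ to integers $0\le k\le\nu$ and mass $q_r^{k-\nu}/\eta$ to integers $k>\nu$. Here $\eta\ge1$ is the normalizing constant.

**Definition 2 (Joint distribution [1]).** Let $0<\varepsilon\le\varepsilon^*$, $\beta\in[1-e^{-\varepsilon/2},1]$, and $\nu,\nu'\in\mathbb Z_{\ge0}$. Define the strictly decreasing functions $L$ and $R$ on $t>0$ by
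$$1-\beta+\beta L(t)=e^{-t/2},\qquad 1-\beta+\beta/R(t)=e^{t/2}.\tag{1}$$
Set $\mathcal D=\mathsf{AGeo}(\nu,q_l,q_r)$ and $\mathcal D'=\mathsf{AGeo}(\nu',q_l',q_r')$, where
$$q_l=L(\varepsilon),\quad q_r=R(\varepsilon),\quad q_l'=\frac{R(\varepsilon^*)}{q_r},\quad q_r'=\begin{cases}L(\varepsilon^*)/q_l&\text{if }L(\varepsilon^*)>0,\\ 0&\text{otherwise.}\end{cases}$$

We require $q_r'<1$ so that $\mathcal D'$ exists. This is automatic when $\varepsilon^*>\varepsilon$. The definition agrees with that of [1] whenever the latter gives probability distributions. It also covers the range $L(\varepsilon^*)<0<L(\varepsilon)$, where the formula in [1] makes $q_r'$ negative.

Let $p,p'$ be the mass functions of $\mathcal D,\mathcal D'$, and let $\eta,\eta'$ be their normalizing constants. Thus $p(0)=q_l^{\nu}/\eta$ and $p'(0)=(q_l')^{\nu'}/\eta'$.

**Theorem 2** ([1, Theorem 6]). *For the distributions in Definition 2, $\mathcal M$ provides $(\varepsilon/2,\delta/2)$-DP and $\mathcal M^*$ provides $(\varepsilon^*/2,\delta^*/2)$-DP, where*
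$$\delta=2p(0)\bigl(1-(1-\beta)e^{\varepsilon/2}\bigr),\qquad \delta^*=\max\{\delta,\ 2\beta p'(0)\}.$$

Together, the two theorems give the main result: **FOLNF\* with the joint asymmetric geometric distribution provides $(\varepsilon,\delta)$-DP and $(\varepsilon^*,\delta^*)$-FODP, and it is robust against collusion with users.** In particular, $\delta=0$ when $\beta=1-e^{-\varepsilon/2}$.

The swap explains these parameters. Turning a bot into a dummy retains at least a fraction $q_rq_l'$ of an outcome's probability, and the reverse swap retains at least $q_lq_r'$. Definition 2 matches these two products to (1). A swap is impossible only when there is no bot or no dummy to give up, which accounts for $p'(0)$ and $p(0)$.

### 4.3 Comparison with the Proof in [1]

| Step | Proof in [1] | This paper |
|---|---|---|
| DP of $\mathcal M^*$ | Joint probabilities in four interior and two boundary regions | One pair of inequalities, summed over an event |
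| Auxiliary inequality | $L(\varepsilon)R(\varepsilon)\ge L(\varepsilon^*)R(\varepsilon^*)$ for two of the regions | Not needed |
| DP of $\mathcal M$ | Imported from [2] | A limit of the bound for $\mathcal M^*$ |
| DP, FODP, and robustness | Three arguments, using two lemmas and a theorem of [2] | One simulation and basic composition |

### 4.4 Why the Bots Must Be Deleted

Theorem 5 of [1] attributes $(\varepsilon,\delta)$-DP to an algorithm whose output still contains bots. Its proof invokes the theorem of [2], which concerns an output without bots, and the external adversary of [1] sees only the frequency estimate. We have therefore stated this guarantee for the external view.

When $\beta=1$, the distinction is immaterial. The number of bots is then $\sum_j\omega_j$, which is independent of the external view and does not involve the database. The bots can thus be reinserted by post-processing.

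When $\beta<1$, the guarantee can fail for the padded output. Take $d\ge2$, $\beta=1-e^{-\varepsilon/2}$, and $\nu=0$, so that $\delta=0$. On $\mathbf x=(1,\dots,1)$, the padded output consists of exactly $n$ ones with probability $\beta^n(p(0)p'(0))^d>0$. On $\mathbf x'=(2,1,\dots,1)$ this is impossible, because the first user contributes $2$ or $\bot$. Hence the padded output is not $(\varepsilon,0)$-DP. It remains covered by the FODP guarantee.

## 5 Conclusion

We proved the privacy theorem for FOLNF\* by bounding the cost of one swap and then averaging over the sampling coin. The argument recovers the original parameters without computing the output distribution, and it shows where each parameter comes from.

## A Proofs of Statements

### A.1 Proof of Lemma 1

Let $f_s=\min\{P_s,\ e^{\varepsilon/2}P_{1-s}\}$ pointwise. Applying the hypothesis to the set where $f_s<P_s$ shows that $f_s$ has total mass at least $1-\delta/2$. Hence $f_1\times f_0$ lies below $P_1\times P_0$ and misses at most $\delta$ of its mass. It also lies below $e^{\varepsilon}(P_0\times P_1)$. Summing against the function $y\mapsto\Pr[G(y)\in O]\in[0,1]$ gives the claim. ∎

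### A.2 Proof of Theorem 1

**Simulation.** Let $c_j=z_j+\sum_{h:\,x_h=j}\alpha_h$. Given the draws in steps 1 and 2, the output is a uniform ordering of $n+\sum_j\kappa_j$ entries, of which $c_j$ equal $j$ for each $j$ and the rest are bots. All loop bounds, addresses, and operand sizes are determined by $\kappa=(\kappa_j)_j$ and the public parameters. Since the primitives are oblivious, the traces can be simulated from $\kappa$, independently of all other values. So the internal view can be generated from $(c,\kappa)$ alone, and the external view from $c$ alone.

Let $\mathbf x,\mathbf x'$ be neighbors with $x_i=a\ne b=x_i'$. In a run on either database, let $s_j\in\{0,1\}$ indicate whether user $i$ holds item $j$, and put
$$Y_j=(z_j+\alpha_is_j,\ \omega_j-\alpha_is_j),\qquad j\in\{a,b\}.$$
The coin $\alpha_i$ affects only one of $Y_a,Y_b$, so they are independent. If $P_s$ is the distribution of $\mathcal M^*(s)$, then $(Y_a,Y_b)$ has distribution $P_1\times P_0$ on $\mathbf x$ and $P_0\times P_1$ on $\mathbf x'$.

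For $j\in\{a,b\}$, the size $\kappa_j$ is the sum of the two coordinates of $Y_j$. The count $c_j$ is the first coordinate plus the other users' contribution. That contribution and the rest of $(c,\kappa)$ depend only on the common values $(x_h)_{h\ne i}$ and on draws independent of $(Y_a,Y_b)$.

Therefore one randomized map, the same for $\mathbf x$ and $\mathbf x'$, generates the internal view from $(Y_a,Y_b)$. Likewise, one such map generates the external view from the first coordinates of $Y_a$ and $Y_b$, which are outputs of $\mathcal M$.

**DP, FODP, and Robustness.** Lemma 1 applied to $\mathcal M^*$ gives $(\varepsilon^*,\delta^*)$-FODP. Applied to $\mathcal M$, it gives $(\varepsilon,\delta)$-DP. If $i\notin\Omega$, both maps can append the common values $(x_h)_{h\in\Omega}$, which gives robustness. ∎

### A.3 Proof of Theorem 2

**One Swap.** For every $k\ge0$,
$$p(k+1)\ge q_r\,p(k),\qquad p(k)\ge q_l\,p(k+1).$$
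Indeed, one of these is an equality by definition, and the other follows because $q_lq_r\le1$. The same holds for $p'$ with $q_l',q_r'$. Put
$$r=q_rq_l'=R(\varepsilon^*),\qquad \ell=q_lq_r'=\max\{L(\varepsilon^*),0\}.$$
Multiplying the inequalities for $p$ and $p'$ gives, for all $k,m\ge0$,
$$p(k+1)\,p'(m)\ge r\,p(k)\,p'(m+1),\qquad p(k)\,p'(m+1)\ge \ell\,p(k+1)\,p'(m).\tag{2}$$

Fix $S\subseteq\mathbb Z^2$, and let $u=\Pr[(z,\omega)\in S]$ and $v=\Pr[(z+1,\omega-1)\in S]$. Sum (2) over all $k,m\ge0$ with $(k+1,m)\in S$.

- The terms $p(k+1)p'(m)$ add up to $\Pr[(z,\omega)\in S,\ z\ge1]$, which lies in $[u-p(0),\,u]$.
- The terms $p(k)p'(m+1)$ add up to $\Pr[(z+1,\omega-1)\in S,\ \omega\ge1]$, which lies in $[v-p'(0),\,v]$.

Hence
$$\ell u-\ell p(0)\ \le\ v\ \le\ u/r+p'(0).\tag{3}$$

**DP of $\mathcal M^*$.** We have $\Pr[\mathcal M^*(0)\in S]=u$ and $\Pr[\mathcal M^*(1)\in S]=(1-\beta)u+\beta v$. By (1), (3), and $\ell\ge L(\varepsilon^*)$,
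$$e^{-\varepsilon^*/2}u-\beta\ell\,p(0)\ \le\ \Pr[\mathcal M^*(1)\in S]\ \le\ e^{\varepsilon^*/2}u+\beta p'(0).$$
The upper bound is one DP inequality, since $\beta p'(0)\le\delta^*/2$. Multiplying the lower bound by $e^{\varepsilon^*/2}$ gives the other, since
$$e^{\varepsilon^*/2}\beta\ell\,p(0)=p(0)\max\{1-(1-\beta)e^{\varepsilon^*/2},\,0\}\le\delta/2\le\delta^*/2 .$$

**DP of $\mathcal M$.** The mechanism $\mathcal M$ is the first coordinate of $\mathcal M^*$, and neither $\mathcal M$ nor $\delta$ depends on $\varepsilon^*$ or $\nu'$. So $\mathcal M$ provides $(\varepsilon^*/2,\delta^*/2)$-DP for every $\varepsilon^*>\varepsilon$ and every $\nu'$. For such $\varepsilon^*$ we have $q_l'<1$, so $p'(0)\le(q_l')^{\nu'}\to0$ and $\delta^*\to\delta$ as $\nu'\to\infty$. Letting $\nu'\to\infty$ and then $\varepsilon^*\downarrow\varepsilon$ in the DP inequality gives $(\varepsilon/2,\delta/2)$-DP. ∎
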